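# Sharp Rates and Asymptotic Efficiency for Ensembles of Predictive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ensemble of predictive processes (EPP) splits a spatial domain into $K$ regions and fits a Gaussian process (GP) of rank $m$ in each. For $K\asymp n^\alpha$ and eigenvalue decay exponent $\gamma>2$, Bianco and Klein (2026) bound its squared error by $O_p(n^{-(1-\alpha)(1-1/\gamma)})$. We show that, for regions of regular shape, the risk under their tuning has exact order $n^{-\min(1-1/\gamma,\,1-\alpha)}$, for planar Matérn fields of every smoothness $\nu=\gamma-1>0$. The rate of the full GP is already attained with bounded $m$, and hence at linear cost. We then go beyond rates. Let $N=n^{1/\gamma}$. With space-filling inducing points, the ratio of the EPP risk to the full GP risk tends to one if and only if $K/N\to0$ and $Km/N\to\infty$. For convex, non-overlapping regions we determine the order of the relative excess risk, which is $(K/N)^{1/2}+\{N/(Km)\}^{2\nu+1}$. This identifies the best number of regions for a given budget. An example shows that the earlier exponent cannot be improved without a condition on the shape of the regions.

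**Keywords:** Asymptotic efficiency; divide-and-conquer; Gaussian process; low-rank approximation; spatial partitioning.

## 1 Introduction

Consider observations

$$y_i=w(s_i)+\varepsilon_i,\qquad s_i\in\mathcal S\subset\mathbb R^2,\quad i=1,\dots,n,$$

where $w$ is a centered Matérn GP and the $\varepsilon_i$ are independent $N(0,\tau^2)$ errors. The posterior mean $\mu$ is the best predictor of $w$, but its direct computation takes $O(n^3)$ operations.

Global approximations reduce the rank of the covariance. The predictive process (PP) of Banerjee et al. (2008) is one of them, and Song et al. (2025) give its convergence rate. Burt et al. (2020) and Nieman et al. (2022) study variational counterparts.

Local approximations use only the data near the prediction site, and are known to preserve rates in several settings. Szabó et al. (2025) prove this for exact local Matérn posteriors on intervals, with the number of intervals slightly below the effective dimension. Meister and Steinwart (2016) treat localized kernel regression. Rate guarantees also exist for nearest-neighbor, banded and shrinking-support predictors (Allison et al., 2026; Kassi et al., 2026; Xiang et al., 2026). Stein (2014) compares independent blocks with low-rank approximations in Kullback–Leibler divergence.

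The EPP of Bianco and Klein (2026) combines both ideas. The closest earlier analysis of such a combination is by Mücke (2019). She obtains optimal worst-case rates for localized Nyström regression when the local rank grows polynomially in $n$, and gives no lower bounds for more than one region.

These results leave open how much accuracy an ensemble actually loses against the full GP. We make three contributions.

1. We bound the EPP risk from above and below, jointly in $n$, $K$ and $m$ (Theorem 1). For regular regions, this replaces the rate in Theorem 1 of Bianco and Klein by the exact one and removes their restriction $\gamma>2$.
2. We give necessary and sufficient conditions for the EPP to match the full GP including the leading constant (Theorem 2).
3. We determine the order of the excess risk over the full GP (Theorem 3), and from it the best $K$ for given $m$.

We are not aware of results like the last two for partitioned low-rank predictors.

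Section 2 fixes the model and recalls the available guarantees. Section 3 treats rates and Section 4 efficiency. Section 5 discusses what remains open. All proofs are in the Supplementary Material at the end of the paper.

## 2 Spatial predictive processes

The covariance of $w$ is $c(s,s')=(2\pi)^{-2}\int\rho(\xi)e^{i\xi\cdot(s-s')}d\xi$, where

$$\rho(\xi)=A(\phi^{-2}+|\xi|^2)^{-\gamma},\qquad A=4\pi\nu\eta^2\phi^{-2\nu},\qquad \gamma=\nu+1 .$$

The variance $\eta^2$, range $\phi$, smoothness $\nu$ and nugget $\tau^2$ are positive, fixed and known.

**Assumption 1.** The domain $\mathcal S$ is the closure of a bounded Lipschitz domain. The locations are i.i.d., independent of $w$ and of the errors. Their law $F$ has a density $f$ that is bounded above and away from zero on $\mathcal S$.

These density bounds replace the eigenvalue and eigenfunction conditions of Song et al. (2025) and Bianco and Klein (2026). We write

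$$R=\mathbb E\|\mu-w\|^2_{L^2(F)},\qquad N=n^{1/\gamma},$$

where the expectation is over the field, the errors and the locations. The full GP rate is $n^{-(1-1/\gamma)}=N/n=N^{-\nu}$.

### 2.1 Inducing points

For a set $Z$ of $m$ inducing points, let $\tilde w=\mathbb E[w\mid w(Z)]$, with covariance $\tilde c$. The PP mean based on observations $y_X$ at locations $X$ is

$$\tilde c(x,X)\{\tilde c(X,X)+\tau^2I\}^{-1}y_X ,$$

and is zero if $X$ is empty. The support points (SPs) of a law $F'$ (Mak and Joseph, 2018) minimize the energy distance

$$\mathcal E(F',Z)=-\iint|x-x'|\,d\sigma(x)\,d\sigma(x'),\qquad \sigma=F'-\frac1m\sum_{z\in Z}\delta_z .$$

### 2.2 Limitations of the available guarantees

Theorem 1 of Bianco and Klein (2026) concerns $K\asymp n^\alpha$ regions of probability $O(1/K)$, each with $m\asymp n^{2(1-\alpha)/\gamma}$ SPs. For $\gamma>2$ it bounds the squared error by

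$$O_p\big(n^{-(1-\alpha)(1-1/\gamma)}\big).\tag{1}$$

This is slower than the full GP rate for every $\alpha>0$. At $\alpha=0$ the cost is $O(n^{1+4/\gamma})$. The exponential covariance, which has $\gamma=3/2$, is not covered.

## 3 Ensembles of predictive processes

**Definition 1** (Bianco and Klein, 2026). Let $\mathcal S_1,\dots,\mathcal S_K$ cover $\mathcal S$, possibly with overlap. Let $\mu_k$ be the PP mean computed from the observations in $\mathcal S_k$ and a set $Z_k$ of $m$ inducing points. The EPP mean is

$$\mu_{K,m}(x)=\sum_{k=1}^K\pi_k(x)\mu_k(x),$$

where the measurable weights are nonnegative, sum to one, and satisfy $\pi_k=0$ outside $\mathcal S_k$.

We take the regions, weights and inducing points to be nonrandom. Both indicator weights and the smooth weights of Bianco and Klein are allowed. The risk is $R_{K,m}=\mathbb E\|\mu_{K,m}-w\|^2_{L^2(F)}$.

### 3.1 Spatial partitioning and local inducing points

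Put $r=K^{-1/2}$, and let $D(x,t)$ be the closed disc with center $x$ and radius $t$.

**Assumption 2.** The regions are closed subsets of $\mathcal S$. For a constant $B\ge1$ that does not depend on $n$, $K$ or $m$:

- (A) each $\mathcal S_k$ has diameter at most $Br$;
- (B) for $x\in\mathcal S_k$ and $0<t\le r$, the set $\mathcal S_k\cap D(x,t)$ contains a disc of radius $t/B$;
- (C) for $t>0$, the set $\{x\in\mathcal S_k:\operatorname{dist}(x,\partial\mathcal S_k)\le t\}$ has area at most $Brt$.

Convex regions with diameter and inradius of order $r$ satisfy this assumption. When $\mathcal S$ is convex, examples are the Voronoi cells of sites whose separation and covering radius are both of order $r$, enlarged within $\mathcal S$ by any overlap $\delta=O(r)$. Farthest-point selection produces such sites. For $K=1$, the domain itself satisfies Assumption 2.

We consider two kinds of inducing points, each with an exponent $a$.

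- **Space-filling points.** Every $x\in\mathcal S_k$ is within a fixed multiple of $(Km)^{-1/2}$ of $Z_k$, as under farthest-point selection. We set $a=\nu$.
- **SPs.** The energy $\mathcal E(F(\cdot\mid\mathcal S_k),Z_k)$ is at most a fixed multiple of its minimum over $m$ points of $\mathcal S_k$. We set $a=\min(\nu,3\gamma/5)$, so $a=\nu$ when $\nu\le3/2$.

All constants, including those in $\lesssim$ and $\asymp$, depend only on the model, on $B$ and on these fixed multiples.

### 3.2 Theoretical properties

**Theorem 1.** *Under Assumptions 1–2 there is $m_0$ such that, for all $\nu>0$, $1\le K\le n$ and $m\ge m_0$, and for either kind of inducing points,*

$$\frac Nn+\frac Kn+(Km)^{-\nu}\ \lesssim\ R_{K,m}\ \lesssim\ \frac Nn+\frac Kn+K^{-\nu}m^{-a}.$$

*The lower bound holds for all $m\ge1$ and arbitrary inducing points.*

The bounds match whenever $a=\nu$. By Markov's inequality, the upper bound also holds in the $O_p$ sense of (1).

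**Corollary 1.** *Under Assumptions 1–2, the following hold for every $\gamma>1$ and either kind of inducing points.*

1. *If $\alpha\in[0,1)$, $K\asymp n^\alpha$ and $m\asymp n^{2(1-\alpha)/\gamma}$, then $R_{K,m}\asymp n^{-\min(1-1/\gamma,\,1-\alpha)}$.*
2. *If $K\asymp N$ and $m=m_0$, then $R_{K,m}\asymp n^{-(1-1/\gamma)}$.*

**Theoretical and practical implications.** The exponent in part 1 is strictly larger than that in (1) for every $\alpha>0$, and no rate is lost up to $\alpha=1/\gamma$. For $\nu=3/2$ and $\alpha=0.4$, the bound (1) is $n^{-0.36}$, while the true order is the full GP rate $n^{-0.6}$. Once the data are assigned to regions, the expected cost of fitting is $O(nm^2+Km^3)$. Part 2 therefore gives the full GP rate at cost $O(n)$.

Assumption 2 is stronger than requiring $F(\mathcal S_k)=O(1/K)$. No improvement of (1) is possible under that requirement alone.

**Proposition 1.** *Let $F$ be uniform on $[0,1]^2$. For every $K\le n$ there is a partition with $F(\mathcal S_k)=1/K$ such that $R_{K,m}\gtrsim(K/n)^{1-1/\gamma}$ for all inducing points.*

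## 4 Efficiency of ensembles of predictive processes

Since $\mu$ is the conditional mean of $w$, the relative excess risk satisfies

$$\Delta_{K,m}:=\frac{R_{K,m}}R-1=\frac{\mathbb E\|\mu_{K,m}-\mu\|^2_{L^2(F)}}{\mathbb E\|\mu-w\|^2_{L^2(F)}} .$$

We call the EPP *efficient* if $\Delta_{K,m}\to0$. Its distance from the full GP predictor is then negligible compared with the error of that predictor. Put $\zeta=\min(\nu,1/2)$.

### 4.1 Conditions for efficiency

**Theorem 2.** *Let Assumptions 1–2 hold, let $f$ be Lipschitz on $\mathcal S$, and let $n\to\infty$.*

1. *The full GP satisfies $R=C_\star n^{-\nu/\gamma}\{1+O(N^{-\zeta})\}$, where*
$$C_\star=\frac{A^{1/\gamma}\tau^{2\nu/\gamma}}{4\gamma\sin(\pi/\gamma)}\int_{\mathcal S}f^{1/\gamma}.$$
2. *For arbitrary weights and inducing points, the EPP is efficient only if*
$$K/N\to0\quad\text{and}\quad Km/N\to\infty.\tag{2}$$
3. *For space-filling points, and for SPs with $\nu\le3/2$, condition (2) is also sufficient. For SPs with $\nu>3/2$, it suffices that $K/N\to0$ and $m^a(K/N)^\nu\to\infty$.*

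The leading term in part 1 is the one given by the classical learning-curve formula (Ritter, 1996; Sollich and Halees, 2002; Le Gratiet and Garnier, 2015). We need it with a remainder in order to compare the two risks.

For every $\nu$ and either kind of inducing points, part 3 gives efficiency with $m\to\infty$ arbitrarily slowly, provided $K/N\to0$ slowly enough. By part 2, bounded $m$ never gives efficiency.

### 4.2 Excess risk and tuning

**Theorem 3.** *Let the assumptions of Theorem 2 hold, with space-filling points. There are constants $n_0$ and $K_0$ such that, for $n\ge n_0$, $m\ge m_0$ and $K\le N\le Km$,*

$$\Delta_{K,m}\lesssim\Big(\frac KN\Big)^{1/2}+\Big(\frac N{Km}\Big)^{2\nu+1}+N^{-\nu}.$$

*If the regions are also convex with disjoint interiors, and $K\ge K_0N^{1-2\zeta}$, then*

$$\Delta_{K,m}\asymp\Big(\frac KN\Big)^{1/2}+\Big(\frac N{Km}\Big)^{2\nu+1}.$$

For $\nu\ge1/2$, the extra condition on $K$ is just $K\ge K_0$. The first term is, up to constants, the fraction of the domain within distance $N^{-1/2}$ of a region boundary. The second is the price of low rank. Its exponent is $2\nu+1$, rather than the $\nu$ suggested by Theorem 1, because the full GP also misses most of the fine-scale variation that the inducing points discard.

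**Corollary 2.** *Let the assumptions of Theorem 2 hold. For every $K$, use convex regions with disjoint interiors and space-filling points, with constants independent of $K$. For each $m\ge m_0$ and all sufficiently large $n$,*

$$\inf_K\Delta_{K,m}\asymp m^{-(2\nu+1)/(4\nu+3)},$$

*with constants independent of $m$. This order is attained at $K=\lceil Nm^{-(4\nu+2)/(4\nu+3)}\rceil$.*

Any fixed relative tolerance can thus be met at a cost linear in $n$. Table 1 collects the results.

| | Bianco and Klein | Corollary 1, part 1 | Corollary 1, part 2 | Theorem 2 ($a=\nu$) |
|---|---|---|---|---|
| Smoothness | $\gamma>2$ | $\gamma>1$ | $\gamma>1$ | $\gamma>1$ |
| $K$ | $n^\alpha$ | $n^\alpha$ | $N$ | $o(N)$ |
| $m$ | $n^{2(1-\alpha)/\gamma}$ | $n^{2(1-\alpha)/\gamma}$ | $m_0$ | $m\gg N/K$ |
| Error | $O_p(n^{-(1-\alpha)(1-1/\gamma)})$ | $\asymp n^{-\min(1-1/\gamma,1-\alpha)}$ | $\asymp R$ | $\{1+o(1)\}R$ |

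*Table 1: Guarantees for the EPP. The last three columns use Assumptions 1–2.*

## 5 Discussion

For regular regions, the accuracy of an EPP is governed by the two ratios $K/N$ and $Km/N$. They determine its rate, whether it is efficient, and the size of its excess risk.

Several questions remain open here.

- We have not proved that Voronoi cells whose *sites* are SPs, as proposed by Bianco and Klein, satisfy Assumption 2. Farthest-point sites in a convex domain do.
- For local SPs with $\nu>3/2$, the two bounds of Theorem 1 differ in the exponent of $m$. This does not affect Corollary 1.
- With overlapping regions, Theorem 3 gives only an upper bound.
- Estimated covariance parameters, and inducing points computed from the training locations, are not covered.

# Supplementary Material

## A Auxiliary results

Let $H$ be the reproducing kernel Hilbert space of $c$, with $\|g\|_H^2=(2\pi)^{-2}\int|\hat g|^2/\rho$. It is the Sobolev space $H^\gamma(\mathbb R^2)$ with an equivalent norm. Write $c_x=c(\cdot,x)$. For a finite measure $\Lambda$, put $G[\Lambda]=(I+\int c_s\otimes c_s\,d\Lambda(s))^{-1}$ and

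$$v(x;\Lambda)=\langle c_x,G[\Lambda]c_x\rangle=\sup_{g\in H\setminus\{0\}}\frac{g(x)^2}{\|g\|_H^2+\int g^2d\Lambda}.\tag{3}$$

For a measurable $U\subset\mathcal S$, let $G_j^U=G[\tau^{-2}\sum_{i\le j}1_U(s_i)\delta_{s_i}]$. Then $\langle c_x,G_j^Uc_{x'}\rangle$ is the posterior covariance of $w$ given those of the first $j$ observations that lie in $U$. Put

$$\bar G_j^U=\mathbb EG_j^U,\qquad \bar v_j^U(x)=\langle c_x,\bar G_j^Uc_x\rangle\le\eta^2 .$$

### A.1 Posterior covariance under random design

The lower bound below is the Jensen bound of Opper and Vivarelli (1999). The upper bound starts from the update formula of Sollich and Halees (2002), and replaces their averaging approximation by an inequality.

**Lemma 1.** *Let $\omega_n(s)=\sum_{j=0}^{n-1}\{\tau^2+\bar v_j^U(s)\}^{-1}$, so that $\omega_n\ge n/(\tau^2+\eta^2)$. Then*

$$G[n\tau^{-2}F|_U]\preceq\bar G_n^U\preceq G[\omega_nF|_U].$$

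*Proof.* We have $\langle g,G[\Lambda]g\rangle=\sup_{u\in H}\{2\langle g,u\rangle-\|u\|_H^2-\int u^2d\Lambda\}$. This is convex in $\Lambda$, so Jensen's inequality gives the lower bound.

Drop $U$ from the notation. With $s=s_{j+1}$, the Sherman–Morrison formula gives

$$\langle g,G_{j+1}g\rangle=\langle g,G_jg\rangle-1_U(s)\frac{\langle g,G_jc_s\rangle^2}{\tau^2+\langle c_s,G_jc_s\rangle}.$$

The location $s$ is independent of $G_j$. For fixed $s$, apply $\mathbb E(X^2/Y)\ge(\mathbb EX)^2/\mathbb EY$, and then integrate over $s$. This yields

$$\bar G_{j+1}\preceq\bar G_j-\bar G_jT_j\bar G_j,\qquad T_j=\int_U\frac{c_s\otimes c_s}{\tau^2+\bar v_j(s)}\,dF(s).$$

Each $\bar G_j$ is boundedly invertible. The inequality $I-X\preceq(I+X)^{-1}$, with $X=\bar G_j^{1/2}T_j\bar G_j^{1/2}$, shows that $\bar G_{j+1}\preceq(\bar G_j^{-1}+T_j)^{-1}$. Invert this inequality and sum over $j$, starting from $\bar G_0=I$. ∎

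Given the locations, $\mu_{K,m}(x)$ depends only on the observations in $U_x=\bigcup_{k:x\in\mathcal S_k}\mathcal S_k$. Hence

$$\mathbb E\{\mu_{K,m}(x)-w(x)\}^2\ge\bar v_n^{U_x}(x)\ge v(x;n\tau^{-2}F|_{U_x}).\tag{4}$$

Under Assumption 2(A), $U_x\subset D(x,Br)$.

### A.2 The error due to low rank

Let $\mu_k^{\rm GP}$ be the exact posterior mean given the observations in $\mathcal S_k$, and put

$$e_k=\mathbb E\int_{\mathcal S_k}(\mu_k-\mu_k^{\rm GP})^2dF .$$

Convexity of the square and the orthogonality property of conditional means give

$$R_{K,m}\le\sum_k\int\pi_k\,\bar v_n^{\mathcal S_k}\,dF+\sum_ke_k .\tag{5}$$

Let $c_k^\perp=c-\tilde c$ be the residual covariance for $Z_k$, and let $P_k(x)=c_k^\perp(x,x)$. The next proof uses exchangeability in the manner of Mourtada and Rosasco (2022).

**Lemma 2.** *With $\Gamma=1+\eta^2/\tau^2$ and all integrals taken over $\mathcal S_k$,*

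$$e_k\le\Gamma^2\int P_k\,dF,\qquad e_k\le\frac{\Gamma^2}{\tau^2}\Big\{n\iint(c_k^\perp)^2\,dF\,dF+\int P_k^2\,dF\Big\}.$$

*Proof.* Multiply all processes and kernels by the indicator of $\mathcal S_k$ in each argument. Observations outside $\mathcal S_k$ then have no effect. For $X=(s_1,\dots,s_n)$ define

$$Lg(x)=\tilde c(x,X)\{\tilde c(X,X)+\tau^2I\}^{-1}g(X),$$

and let $\tilde\sigma^2(x)\le\eta^2$ be the posterior variance of $\tilde w(x)$ given $\tilde w(X)+\varepsilon$.

Add an independent location $s_{n+1}\sim F$. Let $\tilde C$ and $C^\perp$ be the matrices of $\tilde c$ and $c_k^\perp$ at all $n+1$ locations. Put $W=\tau^2(\tilde C+\tau^2I)^{-1}$, so that $0\preceq W\preceq I$. For a function $g$ with value vector $\mathbf g\in\mathbb R^{n+1}$, block inversion gives

$$|(g-Lg)(s_{n+1})|=\{1+\tilde\sigma^2(s_{n+1})/\tau^2\}\,|(W\mathbf g)_{n+1}|\le\Gamma\,|(W\mathbf g)_{n+1}| .\tag{6}$$

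*First bound.* Write $w=\tilde w+w^\perp$, with independent summands. Given $X$, the mean squared error of $\mu_k(x)$ is

$$\tilde\sigma^2(x)+\mathbb E[(w^\perp-Lw^\perp)(x)^2\mid X].$$

It also equals the exact local posterior variance plus $\mathbb E[(\mu_k-\mu_k^{\rm GP})(x)^2\mid X]$. Now $\tilde\sigma^2(x)$ is the variance of $w(x)$ given both the local data and $w^\perp$, so it is at most the exact local posterior variance. By (6) and exchangeability,

$$e_k\le\Gamma^2\,\mathbb E(WC^\perp W)_{n+1,n+1}=\frac{\Gamma^2}{n+1}\mathbb E\operatorname{tr}(WC^\perp W)\le\Gamma^2\int P_k\,dF .$$

*Second bound.* Put $u_j=(I-L)c_k^\perp(\cdot,s_j)$ for $j\le n$. Substituting $c=\tilde c+c_k^\perp$ in the two means gives

$$\mu_k^{\rm GP}(x)-\mu_k(x)=(u_1(x),\dots,u_n(x))\{c(X,X)+\tau^2I\}^{-1}y .$$

Given $X$, this has mean zero and variance at most $\tau^{-2}\sum_ju_j(x)^2$. By (6) and exchangeability,

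$$e_k\le\frac{\Gamma^2}{\tau^2}\mathbb E\{W(C^\perp)^2W\}_{n+1,n+1}\le\frac{\Gamma^2}{\tau^2(n+1)}\mathbb E\operatorname{tr}\{(C^\perp)^2\}.$$

The last trace consists of $n+1$ diagonal and $n(n+1)$ off-diagonal squares, which gives the claim. ∎

### A.3 Local approximation

Let $|g|_{\gamma,D}$ be the Sobolev–Slobodeckij seminorm of order $\gamma$ on $D$. We use the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. It states that for $g\in H$ there is a polynomial $p$ of degree less than $\gamma$ with

$$\sup_{D(x,2t)}|g-p|^2\lesssim t^{2\nu}|g|^2_{\gamma,D(x,2t)}.\tag{7}$$

Moreover $|g|_{\gamma,D(x,2t)}\lesssim\|g\|_H$, and Fubini's theorem gives $\int|g|^2_{\gamma,D(x,2t)}dx\lesssim t^2\|g\|_H^2$. Part (b) below is a local form of the scattered-zeros estimate of Narcowich et al. (2005).

**Lemma 3.** *Let $x\in\mathcal S_k$.*

*(a) For $j\ge1$, we have $\bar v_j^{\mathcal S_k}(x)\lesssim j^{-\nu/\gamma}+K/j$.*

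*(b) There is a constant $\theta\in(0,1/B]$ with the following property. Let $0<t\le r$, and let $D_*\subset\mathcal S_k\cap D(x,t)$ be a disc of radius $t/B$. If $\operatorname{dist}(\cdot,Z_k)\le\theta t$ on $D_*$, then every $g\in H$ vanishing on $Z_k$ satisfies $g(x)^2\lesssim t^{2\nu}|g|^2_{\gamma,D(x,2t)}$.*

*Proof.* For $0<t\le r$, take $D_*$ as in Assumption 2(B) and $p$ as in (7). Equivalence of norms on polynomials and scaling give

$$\sup_{D(x,2t)}(|p|+t|\nabla p|)\lesssim t^{-1}\|p\|_{L^2(D_*)}\lesssim\sup_{D_*}|p| .\tag{8}$$

By (7) and (8), $g(x)^2\lesssim t^{2\nu}\|g\|_H^2+t^{-2}\int_{D_*}g^2$. Lemma 1 and (3) then give

$$\bar v_j^{\mathcal S_k}(x)\lesssim t^{2\nu}+(jt^2)^{-1}.$$

The choice $t=\min(r,j^{-1/(2\gamma)})$ proves (a).

For (b), put $\epsilon=\sup_{D(x,2t)}|g-p|$. Each point of $D_*$ is within $\theta t$ of an inducing point in $D(x,2t)$, where $|p|\le\epsilon$. By (8),

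$$\sup_{D_*}|p|\le\epsilon+C\theta\sup_{D_*}|p| .$$

If $C\theta\le1/2$, then $\sup_{D_*}|p|\le2\epsilon$. Another use of (8) gives $|g(x)|\lesssim\epsilon$, and (7) completes the proof. ∎

**Lemma 4.** *There is $m_0\ge2$ such that, for $m\ge m_0$ and either kind of inducing points,*

$$\sum_k\int_{\mathcal S_k}P_k\,dF\lesssim K^{-\nu}m^{-a}.$$

*For space-filling points we also have*

$$\sum_k\int_{\mathcal S_k}P_k^2\,dF\lesssim(Km)^{-2\nu},\qquad\sum_k\iint_{\mathcal S_k^2}(c_k^\perp)^2\,dF\,dF\lesssim(Km)^{-2\nu-1}.$$

*Proof.* The kernel $c_k^\perp$ reproduces the subspace of $H$ vanishing on $Z_k$. Thus $P_k(x)$ is the supremum of $g(x)^2$ over the unit ball of that subspace. The integral operator with kernel $c_k^\perp$ on $L^2(F|_{\mathcal S_k})$ has norm equal to the supremum of $\int_{\mathcal S_k}g^2dF$ over the same ball.

*Space-filling points.* For $m\ge m_0$, Lemma 3(b) applies at every $x\in\mathcal S_k$ with a common $t\asymp(Km)^{-1/2}$. Hence $P_k\lesssim t^{2\nu}$ on $\mathcal S_k$, and the operator has trace $O(r^2t^{2\nu})$. Integrating Lemma 3(b) over $x$ shows that its norm is $O(t^{2\nu+2})$. The squared Hilbert–Schmidt norm is at most the norm times the trace. Summing over $k$, with $Kr^2=1$, gives all three bounds.

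*SPs.* Put $F_k=F(\cdot\mid\mathcal S_k)$ and $\mathcal E=\mathcal E(F_k,Z_k)$. Let $d=\operatorname{dist}(\cdot,Z_k)$ on $\mathcal S_k$, and $d=0$ elsewhere. The order of the minimal energy is known (Colasanto et al., 2026); we include the stratified sampling argument to have uniformity in $k$. Bounding approximation errors by integrals of $d$ follows Krieg and Sonnleitner (2024).

*Step 1: the energy is small.* Enclose $\mathcal S_k$ in a square of side $Br$. Divide it into $\lceil\sqrt m\rceil^2$ equal squares, ordered so that consecutive ones are adjacent. Collect mass along this order, splitting the mass of a square when necessary. This writes $F_k=m^{-1}\sum_j\sigma_j$, where the probability measure $\sigma_j$ is carried by $n_j$ consecutive squares and $\sum_jn_j\le\lceil\sqrt m\rceil^2+m$.

Draw $X_j,X_j'\sim\sigma_j$, all independently. The expected energy of $X_1,\dots,X_m$ is

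$$m^{-2}\sum_j\mathbb E|X_j-X_j'|\lesssim rm^{-3/2}.$$

Therefore $\mathcal E\lesssim rm^{-3/2}$.

*Step 2: small energy controls $d$.* Let $\kappa(u)=(1-|u|)_+$. The integral

$$\int_0^\infty\!\!\int_{\mathbb R^2}\Big\{\kappa\Big(\frac{x-u}t\Big)-\kappa\Big(\frac{x'-u}t\Big)\Big\}^2du\,\frac{dt}{t^2}$$

is finite, because the inner integral is $O(\min(t^2,|x-x'|^2))$. By invariance and scaling, it is a positive constant times $|x-x'|$. Integrate it twice against $\sigma=F_k-m^{-1}\sum_{z\in Z_k}\delta_z$, which has total mass zero. We obtain

$$\mathcal E=C\int_0^\infty\!\!\int_{\mathbb R^2}\Big\{\int\kappa\Big(\frac{x-u}t\Big)d\sigma(x)\Big\}^2du\,\frac{dt}{t^2}.$$

If $u\in\mathcal S_k$ and $t<\min(d(u),r)$, no inducing point contributes to the innermost integral. By Assumption 2(A)–(B), that integral is then $\gtrsim t^2/r^2$. Hence

$$\int\min(d,r)^3\lesssim r^4\mathcal E\lesssim r^5m^{-3/2}.$$

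Put $\varrho=\min(\max d,r)$. Since $d$ is 1-Lipschitz on $\mathcal S_k$, Assumption 2(B) at a maximizer of $d$ shows that the left side is $\gtrsim\varrho^5$. So for $m\ge m_0$,

$$\max d\lesssim rm^{-3/10},\qquad\int d^3\lesssim r^5m^{-3/2}.\tag{9}$$

*Step 3: $d$ controls $P_k$.* Let $\mathcal Md$ be the centered Hardy–Littlewood maximal function of $d$. For $x\in\mathcal S_k$ set $t=64\theta^{-3}\mathcal Md(x)>0$. By (9), $t\le r$ once $m_0$ is large. Let $D_*$ be the disc of Assumption 2(B).

Suppose that $d>\theta t$ at some point of $D_*$. Then $d>\theta t/2$ on a subdisc of $D_*$ of radius $\theta t/4$. The average of $d$ over $D(x,t)$ is then at least $\theta^3t/32=2\mathcal Md(x)$, which is impossible. So Lemma 3(b) applies, and $P_k(x)\lesssim\{\mathcal Md(x)\}^{2\nu}$.

The maximal operator is bounded on $L^3$. For $\nu\le3/2$, Hölder's inequality and (9) give $\int_{\mathcal S_k}P_k\lesssim r^{2+2\nu}m^{-\nu}$. For $\nu>3/2$,

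$$\int_{\mathcal S_k}P_k\lesssim(\max d)^{2\nu-3}\int d^3\lesssim r^{2+2\nu}m^{-3\gamma/5}.$$

Summing over $k$ completes the proof. ∎

### A.4 Lower bounds from the rank

**Lemma 5.** *For arbitrary regions, weights and inducing points, with $M=Km$,*

$$R\gtrsim\frac Nn,\qquad R_{K,m}\gtrsim M^{-\nu},\qquad R_{K,m}-R\gtrsim\frac Nn\min\Big\{1,\Big(\frac NM\Big)^{2\nu+1}\Big\}.$$

*Proof.* Let $\iota:H\to L^2(F)$ be restriction, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator $\iota\iota^*$. Place $j$ disjoint translates of a smooth bump, scaled to radius of order $j^{-1/2}$, inside $\mathcal S$. On their span, interpolation between integer Sobolev norms gives $\|g\|_H^2\lesssim j^\gamma\|g\|^2_{L^2(F)}$. The min–max principle yields $\lambda_j\gtrsim j^{-\gamma}$.

By Lemma 1, for $l\le n$ the $j$th eigenvalue of $\iota\bar G_l^{\mathcal S}\iota^*$ is at least

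$$\frac{\lambda_j}{1+n\lambda_j/\tau^2}\gtrsim\frac1{j^\gamma+n}.\tag{10}$$

Taking the trace at $l=n$ gives $R\gtrsim N/n$.

The EPP mean always lies in the fixed space

$$\mathcal V=\operatorname{span}\{\pi_kc_z:z\in Z_k,\ k\le K\}\subset L^2(F),$$

whose dimension is at most $M$. Thus $R_{K,m}\ge\mathbb E\operatorname{dist}^2(w,\mathcal V)\ge\sum_{j>M}\lambda_j\gtrsim M^{-\nu}$.

For the last bound, write $\mu=\sum_iy_ig_i$ and $\mu_{K,m}=\sum_iy_i\tilde g_i$. The functions $g_i$ and $\tilde g_i\in\mathcal V$ depend only on the locations. Given the locations, the covariance of $y$ dominates $\tau^2I$. By exchangeability,

$$R_{K,m}-R=\mathbb E\|\mu-\mu_{K,m}\|^2_{L^2(F)}\ge n\tau^2\,\mathbb E\operatorname{dist}^2(g_n,\mathcal V).$$

The posterior update formula gives

$$g_n=\frac{G_{n-1}^{\mathcal S}c_{s_n}}{\tau^2+\langle c_{s_n},G_{n-1}^{\mathcal S}c_{s_n}\rangle},$$

and the denominator is at most $\tau^2+\eta^2$. The squared distance to $\mathcal V$ is convex, so averaging over $s_1,\dots,s_{n-1}$ gives

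$$R_{K,m}-R\gtrsim n\int\operatorname{dist}^2(\bar G_{n-1}^{\mathcal S}c_s,\mathcal V)\,dF(s)=n\,\|(I-\Pi_{\mathcal V})\,\iota\bar G_{n-1}^{\mathcal S}\iota^*\|^2_{\rm HS}.$$

Here $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. By the Eckart–Young theorem and (10), the right side is

$$\gtrsim n\sum_{j>M}(j^\gamma+n)^{-2}\gtrsim n\max(M,N)^{1-2\gamma}.$$

Since $n=N^\gamma$ and $2\gamma-1=2\nu+1$, this is the stated bound. ∎

### A.5 Sharp local variances

In this subsection $f$ is Lipschitz and $n$ is large. Put $h=N^{-1/2}$. For $x\in\mathcal S$ define

$$\beta=\frac{nf(x)}{\tau^2},\qquad\ell=(A\beta)^{-1/(2\gamma)}\asymp h,\qquad b=\frac{\ell^2}{\phi^2}\le1,\qquad p(\xi)=(b+|\xi|^2)^\gamma .$$

Let $Q$ be the function with $\hat Q=1/(1+p)$. It is the equivalent kernel in the sense of Silverman (1984). Put $v_\infty(x)=Q(0)/(\beta\ell^2)$. Since $Q(0)=(4\pi)^{-1}\int_b^\infty(1+z^\gamma)^{-1}dz$, uniformly in $x$ we have

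$$v_\infty(x)=\frac{A^{1/\gamma}\beta^{-\nu/\gamma}}{4\gamma\sin(\pi/\gamma)}\{1+O(h^2)\}\asymp\frac Nn .\tag{11}$$

**Lemma 6.** *(a) If $K\le N$, $x\in\mathcal S_k$ and $t=\operatorname{dist}(x,\partial\mathcal S_k)$, then*

$$\frac{\bar v_n^{\mathcal S_k}(x)}{v_\infty(x)}\le1+C\Big\{\min\Big(1,\frac{h^2}{t^2}\Big)+h+N^{-\nu}+\Big(\frac Kn\Big)^{1/2}\Big\}.$$

*(b) For every measurable $U\subset\mathcal S$, we have $v(x;n\tau^{-2}F|_U)\ge(1-Ch)\,v_\infty(x)$.*

*(c) For every $L>0$ there are $c_L>0$ and $n_L$ with the following property. If $n\ge n_L$ and $U$ misses an open half-plane at distance at most $Lh$ from $x$, then $v(x;n\tau^{-2}F|_U)\ge(1+c_L)\,v_\infty(x)$.*

*Proof.* Let $q=\lceil\gamma\rceil+1$. Uniformly in $b\in(0,1]$, the derivatives of $\hat Q$ of order at most $q$ are $O(1+|\xi|^{2\gamma-q})$ for $|\xi|\le1$, and $O(|\xi|^{-2\gamma})$ for $|\xi|>1$. They are square integrable because $2\gamma-q>-1$. Plancherel's theorem gives

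$$\int(1+|u|)^{2q}Q(u)^2du\lesssim1 .\tag{12}$$

*Part (a).* If $t<2\ell$, the claim follows from Lemma 3(a) and (11). Otherwise let $T=t/(2\ell)\ge1$. We construct a compactly supported version of $Q$.

Fix a real $\chi\in C_c^\infty$, supported in $D(0,1)$, with $\hat\chi(\xi)=1+O(|\xi|^q)$. Put $\chi_T=T^{-2}\chi(\cdot/T)$, $Q_T=Q1_{D(0,T)}$ and

$$\psi=Q_T+\chi_T-\chi_T*Q_T .$$

Then $\psi$ is supported in $D(0,2T)$, and

$$\hat\psi-\hat Q=\hat\chi(T\xi)(1-\hat Q)-\{1-\hat\chi(T\xi)\}(\hat Q-\hat Q_T).$$

We have $(1-\hat Q)^2(1+1/p)\le1$ and $|1-\hat\chi(T\xi)|^2(1+1/p)\lesssim T^{2\gamma}$. By (12), $\|Q-Q_T\|_2^2\lesssim T^{-2q}$. Since $q\ge\gamma+1$,

$$\int|\hat\psi-\hat Q|^2(1+1/p)\lesssim T^{-2}+T^{2\gamma-2q}\lesssim T^{-2}.\tag{13}$$

Completing the square therefore gives

$$\begin{aligned}J&:=\frac1{(2\pi)^2}\int\Big\{\frac{|1-\hat\psi|^2}p+|\hat\psi|^2\Big\}\\&=Q(0)+\frac1{(2\pi)^2}\int|\hat\psi-\hat Q|^2\Big(1+\frac1p\Big)\le Q(0)+CT^{-2}.\end{aligned}$$

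Also $\int|u|\psi^2\le2\int|u|Q^2+4T\|\psi-Q\|_2^2\lesssim1$, by (12) and (13).

Next we bound $\omega_n$ in Lemma 1, with $U=\mathcal S_k$. Lemma 3(a) and $\bar v_j\le\eta^2$ give $\bar v_j\lesssim j^{-\nu/\gamma}+(K/j)^{1/2}$ on $\mathcal S_k$ for $j\ge1$. The arithmetic–harmonic mean inequality yields

$$\omega_n\ge\frac n{\tau^2+n^{-1}\sum_{j<n}\bar v_j}\ge\frac{n\tau^{-2}}{1+C\epsilon_n},\qquad\epsilon_n=N^{-\nu}+(K/n)^{1/2}.$$

Set $e(u)=\ell^{-2}\psi((u-x)/\ell)$, which is supported in $D(x,t)\subset\mathcal S_k$. In (3), write $g(x)=\{g(x)-\int eg\}+\int eg$ and apply the Cauchy–Schwarz inequality. With Lemma 1, this gives

$$\bar v_n^{\mathcal S_k}(x)\le\frac1{(2\pi)^2}\int|1-\hat\psi(\ell\xi)|^2\rho(\xi)\,d\xi+\int\frac{e^2}{\omega_nf}.$$

Use $1/f(u)\le(1+C|u-x|)/f(x)$ and $A\ell^{2\gamma}=1/\beta$, and rescale. The right side is at most $(1+C\epsilon_n)(J+C\ell)/(\beta\ell^2)$. This proves (a).

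*Parts (b) and (c).* Take $g(u)=Q((u-x)/\ell)$ in (3). Then

$$g(x)=Q(0),\qquad\|g\|_H^2+\beta\int_{\mathbb R^2}g^2=\beta\ell^2Q(0).$$

Put $\Omega=\int1\{x+\ell u\notin U\}\,Q(u)^2du$. On $\mathcal S$ we have $n\tau^{-2}f(u)\le\beta(1+C|u-x|)$. By (12), the denominator in (3) is at most $\beta\ell^2\{Q(0)-\Omega+C\ell\}$. Hence

$$v(x;n\tau^{-2}F|_U)\ge v_\infty(x)\Big\{1+\frac{\Omega-C\ell}{Q(0)}\Big\},$$

which proves (b).

For (c), it remains to bound $\Omega$ away from zero. As $n\to\infty$, $Q$ converges in $L^2$, uniformly in $x$, to the radial function $Q_0$ with transform $(1+|\xi|^{2\gamma})^{-1}$.

This limit does not have compact support. If it did, its transform along an axis would extend to an entire function $\Phi$ with $\Phi(z)(1+z^{2\gamma})=1$ for $z>0$. The identity would then hold on the plane slit along the negative axis. That is impossible at $z=e^{i\pi/(2\gamma)}$.

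A radial function with unbounded support has positive $L^2$ mass on every half-plane. After rescaling, the half-plane missed by $U$ is at distance at most $Lh/\ell\le CL$ from the origin. So for large $n$, $\Omega$ exceeds a positive constant depending on $L$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

In (5), the first sum is $O(N/n+K/n)$ by Lemma 3(a) and $\sum_k\pi_k=1$. The second is $O(K^{-\nu}m^{-a})$ by Lemmas 2 and 4. This proves the upper bound.

Lemma 5 and $R_{K,m}\ge R$ give the lower bounds $N/n$ and $(Km)^{-\nu}$. Finally, $F(U_x)\lesssim1/K$. Taking $g=c_x$ in (3), inequality (4) gives

$$R_{K,m}\gtrsim\frac1{1+n/K}\gtrsim\frac Kn .\qquad∎$$

### B.2 Proofs of Corollary 1 and Proposition 1

Under the tuning in part 1 of Corollary 1, $m\to\infty$ and

$$K^{-\nu}m^{-a}\asymp n^{-\alpha\nu-(1-\alpha)2a/\gamma}.$$

Both $\nu$ and $2a/\gamma=\min(2\nu/\gamma,2a/\gamma)\ge\min(2\nu/\gamma,6/5)$ exceed $\nu/\gamma$. This term is therefore $o(N/n)$, and Theorem 1 gives $R_{K,m}\asymp(N+K)/n$. In part 2, all three terms of Theorem 1 have order $N/n=N^{-\nu}$. ∎

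For Proposition 1, put $t=(K/n)^{1/(2\gamma)}\le1$. Cut the square into vertical strips of width $1/(K\lceil1/t\rceil)$, and assign them cyclically to the $K$ regions. Then $F(\mathcal S_k)=1/K$ and $F(\mathcal S_k\cap D(x,t))\lesssim t^2/K$.

Let $g$ be a fixed smooth bump rescaled to $D(x,t)$, with $g(x)=1$. Then $\|g\|_H^2\lesssim t^{-2\nu}$. Almost every $x$ belongs to exactly one region, so (3) and (4) give

$$R_{K,m}\gtrsim\frac1{t^{-2\nu}+nt^2/K}=\frac12\Big(\frac Kn\Big)^{\nu/\gamma}.\qquad∎$$

### B.3 Proof of Theorem 2

Put $V=\int v_\infty\,dF$. By (11), $V=C_\star n^{-\nu/\gamma}\{1+O(h^2)\}$. Assumption 2(C) gives

$$\int_{\mathcal S_k}\min\Big\{1,\frac{h^2}{\operatorname{dist}(x,\partial\mathcal S_k)^2}\Big\}dx\le\int_h^\infty\frac{2h^2}{t^3}\,Brt\,dt=2Brh .$$

We have $Krh=(K/N)^{1/2}$, and this dominates both $h$ and $(K/n)^{1/2}$. For $K\le N$, Lemma 6(a) therefore yields

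$$\sum_k\int\pi_k\,\bar v_n^{\mathcal S_k}\,dF\le V\big[1+C\{(K/N)^{1/2}+N^{-\nu}\}\big].\tag{14}$$

Apply (14) to the single region $\mathcal S$, and combine it with Lemmas 1 and 6(b). This gives

$$V(1-Ch)\le R\le V(1+CN^{-\zeta}),\tag{15}$$

which proves part 1.

For part 2, suppose that $K\ge\epsilon N$ along a subsequence, for some $\epsilon>0$. Then $U_x\subset D(x,B\epsilon^{-1/2}h)$ for every $x$. By (4) and Lemma 6(c), $R_{K,m}\ge(1+c')V$ for some $c'>0$ and all large $n$ in the subsequence. By (15), $\Delta_{K,m}$ does not tend to zero. If instead $Km/N$ is bounded along a subsequence, the same conclusion follows from Lemma 5 and $R\asymp N/n$.

For $K\le N$ and large $n$, inequalities (5), (14) and (15) give

$$\Delta_{K,m}\lesssim(K/N)^{1/2}+N^{-\nu}+N^\nu\sum_ke_k .\tag{16}$$

By Lemmas 2 and 4, the last term is $O((N/K)^\nu m^{-a})$ when $m\ge m_0$. The conditions in part 3 force $m\to\infty$ and make every term tend to zero. ∎

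### B.4 Proof of Theorem 3

The second bound of Lemma 2, together with Lemma 4, gives

$$N^\nu\sum_ke_k\lesssim N^\nu\{n(Km)^{-2\nu-1}+(Km)^{-2\nu}\}\le\Big(\frac N{Km}\Big)^{2\nu+1}+N^{-\nu},$$

because $n=N^{\nu+1}$ and $Km\ge N$. The upper bound follows from (16). If $K\ge N^{1-2\zeta}$, then $N^{-\nu}\le(K/N)^{1/2}$, so the last term can be dropped.

Lemma 5 gives $\Delta_{K,m}\gtrsim\{N/(Km)\}^{2\nu+1}$. It remains to prove $\Delta_{K,m}\gtrsim(K/N)^{1/2}$ for convex regions with disjoint interiors.

Shrink $\mathcal S_k$ about an interior point by the factor $1-h/(Br)$, which lies in $[0,1)$ because $K\le N$. The removed set has area at least $|\mathcal S_k|\,h/(Br)$. By Assumption 2(A), each of its points is within $h$ of $\partial\mathcal S_k$. The union of these sets over $k$ therefore has probability $\gtrsim h/r=(K/N)^{1/2}$.

For almost every $x$ in this union, $U_x$ is a single convex region. A supporting line at the nearest boundary point shows that $U_x$ misses an open half-plane within distance $h$ of $x$. In (4), use Lemma 6(c) with $L=1$ at these points and Lemma 6(b) elsewhere. This gives

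$$R_{K,m}\ge V\{1+c'(K/N)^{1/2}-Ch\}$$

for a constant $c'>0$. By (15),

$$R_{K,m}-R\ge V\{c'(K/N)^{1/2}-CN^{-\zeta}\}.$$

If $K\ge K_0N^{1-2\zeta}$ with $K_0$ large enough, the second term is at most half the first. Dividing by $R\asymp V$ completes the proof. ∎

### B.5 Proof of Corollary 2

Fix $m$ and let $n$ be large. If $K>N$ or $Km<N$, the proof of part 2 of Theorem 2 shows that $\Delta_{K,m}$ exceeds a positive constant independent of $m$.

Otherwise $K\ge N/m\ge K_0N^{1-2\zeta}$, and Theorem 3 gives

$$\Delta_{K,m}\asymp z^{1/2}+(zm)^{-2\nu-1},\qquad z=K/N\in[1/m,1].$$

The first term increases in $z$ and the second decreases. They are equal at $z=m^{-(4\nu+2)/(4\nu+3)}$, where both equal $m^{-(2\nu+1)/(4\nu+3)}$. Rounding $zN$ up to an integer changes them by bounded factors. ∎
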